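# Batched Learning in Generalized Linear Contextual Bandits, Sequence by Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much a decision maker loses by receiving feedback in batches depends on which individuals arrive and in what order. Existing regret bounds mostly take the worst case over context sequences or assume a particular way of generating them. We study generalized linear contextual bandits with arbitrary decision sets and an arbitrary grid of batches. We determine which functions of the context sequence are attainable as regret bounds, up to factors polynomial in the dimension and in $\log T$. The answer is an explicit geometric condition, and every attainable bound is attained by UCB with a squared bonus and a suitable scalar schedule.

We then find the price of not seeing the contexts in advance. Let $V(x)$ be the minimax regret, over the unit ball of parameters, of a learner who is shown the whole sequence $x$ beforehand. Up to the same factors, a single algorithm has regret $V(x)^{\sqrt5-1}$ on every sequence. With $M\gtrsim\log T$ equal batches this exponent cannot be lowered, and the best possible ratio between regret and $V(x)$ is $(\sqrt T+T/M)^{1/6}$. The results include standard online learning, where the ratio is $T^{1/12}$.

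## 1 Introduction

A clinical trial or a marketing campaign tailors its decisions to individuals, but collects outcomes only a few times. Batched bandits model this restriction (Perchet et al., 2016; Gao et al., 2019). Once individuals have contexts, the cost of the restriction depends on how much the early individuals reveal about the later ones.

Work on this cost has followed two routes. The first assumes nothing about the contexts. Han et al. (2020) treated linear rewards and finitely many actions. Ren, Zhou and Kalagnanam (2022) treated generalized linear rewards and general decision sets. With $T$ individuals, $M$ batches and dimension $d$, they proved a regret bound of $\tilde O(d\sqrt T+dT/M)$ and showed that its dependence on $T$ and $M$ is optimal.

The second route assumes a generating mechanism, and reaches much more favorable conclusions. With i.i.d. contexts, $O(\log\log T)$ batches suffice (Ruan et al., 2021; Zhang et al., 2021). Under margin and diversity conditions, the online regret is logarithmic (Goldenshluger and Zeevi, 2013; Bastani et al., 2021).

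An actual population need not fit either description. New sites open, new treatments appear, and an experiment may be possible only long before the decision that it informs. Ren et al. (2022) left restricted context mechanisms, and the possibility of logarithmic regret under them, to future work. We take up the question for all restrictions at once. *Which regret bounds, as functions of the context sequence, can be attained? How close can one algorithm come, on every sequence, to the best algorithm designed for that sequence?*

Existing characterizations do not answer these questions. Asymptotic and instance-dependent theories (Graves and Lai, 1997; Lattimore and Szepesvári, 2017; Wagenmaker and Foster, 2023) concern one problem repeated with immediate feedback. So do the bounds of Foster et al. (2023) through the decision-estimation coefficient, and the classification of linear partial monitoring games (Kirschner et al., 2023). In a repeated problem, information declined today can be bought tomorrow, which fails along a general sequence. Attainable sequence-dependent bounds (Cover, 1965; Foster et al., 2015) and the value of seeing inputs in advance (Ben-David et al., 1997) have been studied under full feedback, where information is free.

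### 1.1 Our Contributions

We describe the results for the unit ball of parameters, suppressing factors polynomial in $d$ and $\log T$.

First, we characterize the attainable bounds. We define when a schedule of regret budgets is *feasible* along a sequence, through a condition on triples $\theta-v,\theta,\theta+v$. The worst-case cumulative regret of any algorithm is feasible (Theorem 3.1). Conversely, UCB with a squared bonus attains every feasible schedule (Theorem 4.1). This identifies the minimax regret of every sequence, and of every family of sequences, on every grid. It also shows that any algorithm can be replaced by this index rule without loss on any sequence (Corollary 4.2).

Second, we determine the price of not knowing the sequence. On the uniform grid with $M\gtrsim\log T$, and for $f$ growing between linearly and quadratically, the bound $f(V(x))$ is attainable if and only if

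$$f\big(c\sqrt{f(c)}\big)\ge c^2\qquad\text{for }1\le c^2\le \sqrt T+T/M$$

(Theorem 4.3). This gives the optimal exponent $\sqrt5-1\approx1.236$ and the optimal ratio $(\sqrt T+T/M)^{1/6}$. An algorithm that abandons clearly inferior actions after polylogarithmically many trials, as ordinary UCB does, cannot have exponent below $2$.

For general convex parameter sets we show that the optimal exponent is $2$, with the benchmark taken over a set twice as wide (Theorem 4.5). Thus one algorithm has polylogarithmic regret on every sequence whose benchmark is polylogarithmic.

To our knowledge these results are new even for $M=T$. The suppressed factor is $\tilde O(d^2\min\{M,d\})$, so we do not improve the dependence of worst-case bounds on $d$. We make no claim of computational efficiency.

## 2 Problem Formulation

We use the protocol of Ren et al. (2022).

### 2.1 Notation

We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $\ell=1+\log(4T)$. Constants hidden in $\mathsf{Polylog}(T)$ and $\tilde O(\cdot)$ depend only on the link constants $\kappa$ and $L_\mu$ below. Suprema and selections are assumed measurable.

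### 2.2 Generalized Linear Contextual Bandits

In round $t$ a context $x_t$ arrives and determines the set of features $\mathcal A_t=\{\phi(x_t,a):a\in\mathcal A\}$. This may be any nonempty compact subset of the unit ball of $\mathbb R^d$. We identify contexts with these sets and actions with their features. The decision maker picks $a_t\in\mathcal A_t$ and earns

$$r_t=\mu(\langle a_t,\theta^\star\rangle)+\xi_t .$$

The known function $\mu$ satisfies $\kappa\le\mu'\le L_\mu$ on $[-2,2]$, where $0<\kappa\le1\le L_\mu$. The noise is 1-sub-Gaussian conditionally on the past, $x_t$ and $a_t$.

The parameter lies in a known compact convex subset $\Theta$ of the unit ball. We put $\Theta^+=\Theta+\frac12(\Theta-\Theta)$. We call $\Theta$ *symmetric* if $\Theta=-\Theta$, in which case $\Theta^+=2\Theta$. The main example is the unit ball.

### 2.3 Batched Learning

Fix a grid $0=t_0<t_1<\dots<t_M=T$, and let $\tau(t)=t_{m-1}$ for $t_{m-1}<t\le t_m$. In round $t$, an algorithm may use $x_1,\dots,x_t$, the rewards $r_1,\dots,r_{\tau(t)}$, and its own randomness. We write

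$$H=\max_m(t_m-t_{m-1}),\qquad W=\sqrt T+H .$$

The *uniform grid* is $t_m=\lfloor mT/M\rfloor$. Let $h_t(\theta)=\max_{a\in\mathcal A_t}\langle a,\theta\rangle$ and $\Delta_t(a,\theta)=h_t(\theta)-\langle a,\theta\rangle$.

**Definition 2.1.** The regret after $n$ rounds is $R_n=\sum_{t\le n}[\mu(h_t(\theta^\star))-\mu(\langle a_t,\theta^\star\rangle)]$. For a fixed sequence $x$ and standard Gaussian noise, let

$$\rho_n(\mathbf{Alg},x)=1+\sup_{\theta\in\Theta}\mathbf E_\theta[R_n],\qquad V(x)=\inf_{\mathbf{Alg}}\rho_T(\mathbf{Alg},x).$$

The regret lies between $\kappa$ and $L_\mu$ times $\sum_{t\le n}\Delta_t(a_t,\theta^\star)$. The quantity $\rho_n$ depends only on the first $n$ contexts. The infimum in $V(x)$ includes algorithms designed for $x$, so $V(x)$ is one plus the minimax regret of a learner who knows all contexts in advance.

Our lower bounds use fixed sequences. Our upper bounds allow contexts chosen adaptively, with knowledge of $\theta^\star$ and of the past.

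### 2.4 Feasible Schedules

A *schedule* is a sequence $1\le B_1\le B_2\le\cdots$. For $b>0$, define

$$\omega_t(\theta,v)=\frac{h_t(\theta+v)+h_t(\theta-v)}2-h_t(\theta),\qquad j_t(\theta,v;b)=\max_{a\in\mathcal A_t}\Big\{\langle a,v\rangle^2-\frac{\Delta_t(a,\theta)}b\Big\},$$

$$U_n(\theta,v)=\sum_{t\le n}\omega_t(\theta,v),\qquad J_n(\theta,v;B)=\sum_{t\le n}j_t(\theta,v;B_t).$$

Every action satisfies

$$\Delta_t(a,\theta+v)+\Delta_t(a,\theta-v)=2\Delta_t(a,\theta)+2\omega_t(\theta,v).\tag{2.1}$$

Hence $U_n$ is the cost of being unable to tell $\theta+v$ from $\theta-v$. The condition $J_n\le1$ says that, apart from one free unit, information about $v$ costs at least $B_t$ per unit in round $t$. A schedule is feasible if whatever is too expensive to learn can be ignored within the budget.

**Definition 2.2.** A schedule $B_1,\dots,B_s$ is *feasible* for $\Theta$ along $x_1,\dots,x_s$ if, for all $n\le s$ and all $\theta,v$ with $\theta\pm v\in\Theta$,

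$$J_{\tau(n)}(\theta,v;B)\le1\quad\Longrightarrow\quad U_n(\theta,v)\le B_n.$$

The *complexity* $\mathcal C_s(x)$ is the least positive integer that is feasible as a constant schedule along $x_1,\dots,x_s$.

The complexity is nondecreasing in $s$ and is known before acting in round $s$. It is in the spirit of the modulus of continuity of Donoho and Liu (1991). The next lemma is proved in Section S.1.

**Lemma 2.3.**

(a) We have $0\le\omega_t\le\|v\|$, and $j_t$ is nonnegative and nondecreasing in $b$. Any schedule that dominates a feasible one is feasible.

(b) We have $\omega_t(\theta,v)\le\sqrt{j_t(\theta,v;b)}+1/(4b)$.

(c) For $\alpha>0$, $\omega_t(\alpha\theta,\alpha v)=\alpha\,\omega_t(\theta,v)$ and $j_t(\alpha\theta,\alpha v;b)=\alpha^2j_t(\theta,v;\alpha b)$. If $B$ is feasible for $\Theta$, then $2B$ is feasible for $2\Theta$.

**Remark 2.1.** By (a), (b) and Cauchy–Schwarz, the constant $2W$ is feasible along every sequence. If the decision set never changes, then $\sqrt T+t_1+\max_{m\ge2}t_m/\sqrt{t_{m-1}}$ is also feasible. These are the expressions behind the two terms in the lower bound of Ren et al. (2022).

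## 3 Regret Lower Bounds

We first show that feasibility is necessary. Put $C_0=e^{2L_\mu^2+1}/\kappa$.

**Theorem 3.1.** *For every algorithm and every sequence $x$, the schedule $B_t=C_0\ell\,\rho_t(\mathbf{Alg},x)$ is feasible for $\Theta$ along $x$. The same holds with $\Theta^+$ in place of $\Theta$ throughout.*

We use the following testing lemma, proved in Section S.2.1.

**Lemma 3.2.** *If $\theta\pm v\in\Theta$ and $\mathbf E_\theta\sum_{t\le\tau(n)}\langle a_t,v\rangle^2\le2$, then $U_n(\theta,v)\le C_0\,\rho_n(\mathbf{Alg},x)$. The same holds for $\Theta^+$.*

*Proof of Theorem 3.1.* Suppose $J_{\tau(n)}(\theta,v;B)\le1$, and let $z_t=\mathbf E_\theta\Delta_t(a_t,\theta)\in[0,4]$. Since $z_1+\dots+z_t\le C_0\rho_t$, the summation bound of Lemma S.1 gives $\sum_tz_t/B_t\le1$. By the definition of $j_t$,

$$\mathbf E_\theta\sum_{t\le\tau(n)}\langle a_t,v\rangle^2\le J_{\tau(n)}(\theta,v;B)+\sum_t\frac{z_t}{B_t}\le2.$$

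Lemma 3.2 gives $U_n(\theta,v)\le B_n$. ∎

The second lower bound uses two sequences with a common beginning, during which information is on sale. Only the second sequence later makes use of that information.

**Theorem 3.3.** *Let $\Theta$ be the unit ball, let $d\ge2$, and take the uniform grid with $M\ge8\ell$. For every integer $1\le k\le W/64$ and every $\zeta\ge1$, there are sequences $x,x'$ with features in a plane such that*

$$\mathcal C_T(x)\le5\sqrt k,\qquad\mathcal C_T(x')\le10\sqrt{k\zeta},\tag{3.1}$$

*and every algorithm has $C_0\ell\,\rho_T(\mathbf{Alg},x)>\zeta$ or $C_0\ell\,\rho_T(\mathbf{Alg},x')\ge k/5$.*

*Proof.* Let $a^\circ=\frac12(\zeta^{-1/2}e_1+e_2)$. In the first $\lfloor M/2\rfloor$ batches, both sequences contain the following rounds.

- There are $k$ *observation rounds* with decision set $\{e_2\}$.
- They are followed by $k$ *probe rounds* with decision set $\{0,a^\circ\}$. A batch contains at most one more probe round than all earlier batches together.

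The sequence $x'$ also ends with *disc rounds*, whose decision set is a centered disc in the plane of $e_1,e_2$. If $H\ge\sqrt T$, these are the last $k$ rounds and the radius is $1$. Otherwise they are the last $k^2$ rounds and the radius is $1/k$. All other rounds of both sequences have decision set $\{0\}$.

Section S.2.2 checks that these rounds fit and proves (3.1). It also checks that the radii sum to $k$, while the squared radii up to round $\tau(T)$ sum to at most $1$.

Suppose $C_0\ell\,\rho_T(\mathbf{Alg},x)\le\zeta$, and let $B$ be the schedule of Theorem 3.1 along $x'$. The sequences agree through the probe rounds, so $B_t\le\zeta$ there. Take $\theta=-e_2/2$ and $v=e_1/2$.

Observation rounds have $j_t=0$. So do probe rounds, because $\langle a^\circ,v\rangle^2=1/(16\zeta)$ and $\Delta_t(a^\circ,\theta)=1/4$. Therefore $J_{\tau(T)}(\theta,v;B)\le1/4$, and feasibility gives

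$$B_T\ge U_T(\theta,v)\ge k\,(\|\theta+v\|-\|\theta\|)\ge k/5.\qquad∎$$

## 4 Batched UCB with a Squared Bonus

The algorithm takes a schedule in which $B_t$ may depend on $x_1,\dots,x_t$. It selects the action with the largest estimated score plus information gain, and weights the gain in proportion to $B_t$.

---

**Algorithm 1** Batched UCB with a squared bonus

**Input:** a grid and a rule for computing $B_t$ from $x_1,\dots,x_t$.

**Parameters:** $\beta=20d\ell/\kappa^2$, $\;N=\min\{M,2d\ell\}$, $\;\lambda_t=288N\beta\ell B_t$.

**Initialization:** $A_0=I$, $s=0$, and any $\hat\theta\in\Theta$.

For $m=1,\dots,M$:

1. For $t=t_{m-1}+1,\dots,t_m$, play
$$a_t\in\arg\max_{a\in\mathcal A_t}\big\{\langle a,\hat\theta\rangle+\lambda_t\|a\|^2_{A_{t-1}^{-1}}\big\},$$
and set $A_t=A_{t-1}+a_ta_t^\top$.
2. Receive the rewards of the batch.
3. If $\det A_{t_m}>2\det A_s$, set $s=t_m$ and
$$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{t\le s}\Big(\int_0^{\langle a_t,\theta\rangle}\mu(z)\,dz-r_t\langle a_t,\theta\rangle\Big).$$

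---

**Remark 4.1.** The index is the LinRBMLE index of Hung et al. (2021). They derived it from the reward-biased likelihood of Kumar and Becker (1982) and proved $\tilde O(\sqrt T)$ regret under immediate feedback. The determinant test is from Abbasi-Yadkori et al. (2011). Unlike the algorithm of Ren et al. (2022), Algorithm 1 updates $A_t$ within a batch. This uses no rewards, so their protocol allows it.

### 4.1 Main Upper Bound

Let $\Lambda=2400L_\mu N\beta d\ell^2=\tilde O(d^2\min\{M,d\})$. The phrase *with high probability* means with probability at least $1-1/T$, for every $\theta^\star\in\Theta$ and every adaptive mechanism generating the contexts. In such statements, $x$ is the realized sequence.

**Theorem 4.1.** *With high probability, Algorithm 1 satisfies $R_n\le\Lambda B_n$ for every $n$ such that $B_1,\dots,B_n$ is feasible for $\Theta^+$ along $x_1,\dots,x_n$.*

**Corollary 4.2.** *Let $\Theta$ be symmetric and let the grid be arbitrary.*

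*(a) For every algorithm $\mathbf{Alg}$, there is a schedule rule with which Algorithm 1 satisfies, with high probability,*
$$R_n\le2C_0\ell\Lambda\,\rho_n(\mathbf{Alg},x)\quad\text{for all }n.$$

*(b) Let $g\ge1$ be any real function of the sequence, and let $g_t(x)$ be the infimum of $g$ over sequences beginning with $x_1,\dots,x_t$. If some algorithm has $\rho_T\le g$ on all sequences, then $(C_0\ell g_t)$ is feasible for $\Theta$ along all sequences. Conversely, if $(Qg_t)$ is feasible for $\Theta$ along all sequences, Algorithm 1 attains $R_T\le2Q\Lambda g(x)$ with high probability.*

*(c) Every sequence satisfies*
$$\frac{\mathcal C_T(x)}{3C_0\ell}\le V(x)\le3\Lambda\,\mathcal C_T(x).$$
*Against an adaptive adversary confined to a known family $\mathcal S$ of sequences, Algorithm 1 attains $R_T\le6C_0\ell\Lambda\sup_{x\in\mathcal S}V(x)$ with high probability.*

*Proof.* By Lemma 2.3(c), doubling a schedule that is feasible for $\Theta$ makes it feasible for $\Theta^+$. Part (a) then follows from Theorems 3.1 and 4.1.

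For (b), the bound $\rho_T\le g$ implies $\rho_t\le g_t$, because $\rho_t\le\rho_T$ and $\rho_t$ ignores later contexts. Apply Theorem 3.1 and Lemma 2.3(a). For the converse, run Algorithm 1 with $(2Qg_t)$.

For (c), applying Theorem 3.1 to an algorithm with $\rho_T\le2V(x)$ gives $\mathcal C_T(x)\le\lceil2C_0\ell V(x)\rceil$. For the upper bounds, use the constant schedules $2\mathcal C_T(x)$ and $2\sup_{\mathcal S}\mathcal C_T$. The failure event adds at most $2L_\mu$ to the expected regret. ∎

Some power of $d$ is unavoidable in (a). With $d$ actions per round, Jin (2026) shows that adaptive decision sets can force regret $\Omega(d^{3/4}\sqrt T)$, whereas $\tilde O(\sqrt{dT})$ is attainable on every fixed sequence.

### 4.2 The Price of Not Knowing the Contexts

Call $f:(0,\infty)\to(0,\infty)$ *regular* if $f(1)\ge1$, $f(c)/c$ is nondecreasing, and $f(c)/c^2$ is nonincreasing. Such a function is continuous and increasing, and $f(yc)\le y^2f(c)$ for $y\ge1$.

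**Theorem 4.3.** *Let $f$ be regular.*

*(a) Let $\Theta$ be symmetric and let the grid be arbitrary. Suppose that*
$$f\big(c\sqrt{f(c)}\big)\ge c^2\quad\text{for all }1\le c\le\sqrt W.\tag{4.1}$$
*Then the schedule*
$$B_t=\begin{cases}16\ell^2f(\mathcal C_t)&\text{if }f(\mathcal C_t)<W,\\ 32\ell^2W&\text{otherwise}\end{cases}\tag{4.2}$$
*is feasible for $\Theta$ along every sequence. Algorithm 1 with schedule $2B$ satisfies, with high probability,*
$$R_T\le\mathsf{Polylog}(T)\,d^2\min\{M,d\}\cdot\min\{f(V(x)),W\}.$$

*(b) In the setting of Theorem 3.3, suppose an algorithm has $\rho_T(\mathbf{Alg},x)\le Qf(V(x))$ on all sequences, where $Q\ge1$. Then*
$$Q^2\,\mathsf{Polylog}(T)\,f\big(c\sqrt{f(c)}\big)\ge c^2\quad\text{for all }1\le c\le\sqrt W.$$

**Corollary 4.4.** *For symmetric $\Theta$ and any grid, each of the bounds*

$$\min\{V(x)^{\sqrt5-1},\,W\}\qquad\text{and}\qquad\min\{W^{1/6}\,V(x),\,W\}$$

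*is attained on all sequences by a single algorithm, up to a factor $\tilde O(d^2\min\{M,d\})$. In the setting of Theorem 3.3, a bound $QV(x)^p$ with fixed $p<\sqrt5-1$ requires $Q\ge T^{\Omega(1)}$, and a bound $\gamma V(x)$ requires $\gamma\ge W^{1/6}/\mathsf{Polylog}(T)$.*

*Proof.* It suffices to consider $p\in[1,2]$. For $f(c)=c^p$, the left side of (4.1) is $c^{p+p^2/2}$, and $p+p^2/2=2$ at $p=\sqrt5-1$. For $f(c)=\gamma c$, condition (4.1) reads $\gamma^3\ge c$. Apply Theorem 4.3, taking $c=\sqrt W\ge T^{1/4}$ in part (b). ∎

**Remark 4.2.** Take $\zeta=1$ in Theorem 3.3, so that $V(x')=\tilde O(\sqrt k)$ by Corollary 4.2(c) in the plane. Suppose an algorithm plays $a^\circ$ at most $q\ge4$ times in expectation at $\theta=-e_2/2$, where this action has gap $1/4$. Lemma 3.2 with $v=e_1/(2\sqrt q)$ gives

$$C_0\,\rho_T(\mathbf{Alg},x')\ge\tfrac k2\big(\sqrt{1+1/q}-1\big)\ge\frac k{5q}.\tag{4.3}$$

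So an algorithm with polylogarithmic $q$ has regret $\tilde\Omega(V(x')^2)$. To beat the exponent $2$, it must keep trying actions that it knows to be inferior.

The exponent $\sqrt5-1$ relies on symmetry of $\Theta$. For general $\Theta$, let $V^+$ and $\mathcal C_t^+$ be defined with $\Theta^+$ in place of $\Theta$.

**Theorem 4.5.** *For any $\Theta$ and any grid, Algorithm 1 with $B_t=30\ell(\mathcal C_t^+)^2$ satisfies, with high probability,*
$$R_T\le\mathsf{Polylog}(T)\,d^2\min\{M,d\}\,V^+(x)^2.$$
*For some segment $\Theta\subset\mathbb R^2$ and uniform grids with $M\ge8\ell$, no algorithm attains such a bound with an exponent below $2$.*

## 5 Regret Analysis

We state three lemmas, whose proofs are in Section S.3, and then prove the theorems. Write $\hat\theta_t$ for the estimate used in round $t$.

**Lemma 5.1.** *The rounds split into at most $N$ intervals on which $\hat\theta_t$ is constant. With high probability, $\|\hat\theta_t-\theta^\star\|^2_{A_{\tau(t)}}\le\beta$ for all $t$.*

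The second lemma compares the gaps of one action at different points of a segment. It is an analogue of Harnack's inequality.

**Lemma 5.2.** *For $a\in\mathcal A_t$, vectors $\bar\theta,v$, and $|s|<1$, $|s'|\le1$,*

$$(1-|s|)\,\Delta_t(a,\bar\theta+s'v)\le2\Delta_t(a,\bar\theta+sv)+4\omega_t(\bar\theta,v).$$

Feasibility concerns one unit of information, but a confidence set contains parameters that are $K\gg1$ units apart. The third lemma bridges this difference.

**Lemma 5.3.** *Let $B$ be feasible for $\Theta^+$ up to round $n$. Let $\bar\theta\pm v\in\Theta^+$, and let $\theta$ lie on the segment between these two points. Suppose $K\ge2$, the numbers $B'_t$ satisfy $KB_t'\ge2B_t$ for $t\le\tau(n)$, and*

$$J_{\tau(n)}(\theta,v;B')+4\sum_{t\le\tau(n)}\frac{\omega_t(\bar\theta,v)}{B'_t}\le K.\tag{5.1}$$

*Then $U_n(\bar\theta,v)\le6KB_n$.*

### 5.1 Proof of Theorem 4.1

Work on the event of Lemma 5.1, and consider only rounds up to which $B$ is feasible. Put $K=4\beta d\ell$ and $q_t=\|a_t\|^2_{A_{t-1}^{-1}}$. Lemma S.2 gives $\sum_tq_t\le2d\ell$. For $\theta\in\Theta$, let

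$$D_t(\theta)=\omega_t\Big(\frac{\theta+\theta^\star}2,\ \theta-\theta^\star\Big)\in[0,2],\qquad\delta_t=D_t(\hat\theta_t).$$

The segment in this definition lies in $\Theta^+$. It contains $\theta^\star$ and $\theta$ at positions $-1/2$ and $1/2$. Lemma 5.2 therefore gives, for all $a\in\mathcal A_t$,

$$\Delta_t(a,\hat\theta_t)\le4\Delta_t(a,\theta^\star)+8\delta_t,\qquad\Delta_t(a,\theta^\star)\le4\Delta_t(a,\hat\theta_t)+8\delta_t.\tag{5.2}$$

The choice of $a_t$ gives, for all $a\in\mathcal A_t$,

$$\Delta_t(a_t,\hat\theta_t)+\lambda_t\|a\|^2_{A_{t-1}^{-1}}\le\Delta_t(a,\hat\theta_t)+\lambda_tq_t.\tag{5.3}$$

Let $\mathcal E_n=\{\theta\in\Theta:\|\theta-\theta^\star\|^2_{A_{\tau(n)}}\le\beta\}$. These sets shrink as $n$ grows, and $\hat\theta_n\in\mathcal E_n$. We prove by induction on $n$ that

$$\sum_{t\le n}D_t(\theta)\le6KB_n\quad\text{for all }\theta\in\mathcal E_n.\tag{5.4}$$

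If (5.4) holds up to round $s$, we may apply it at the last round of each interval of $\{1,\dots,s\}$ on which the estimate is constant. This gives

$$\sum_{t\le s}\delta_t\le6NKB_s.\tag{5.5}$$

Assume (5.4) for all rounds before $n$. Fix $\theta\in\mathcal E_n$, and put $v=\theta-\theta^\star$ and $B'_t=\lambda_t/(4\beta)=72N\ell B_t$. The point $\theta$ belongs to all earlier sets $\mathcal E_s$, and $\tau(n)<n$. So (5.4), (5.5) and Lemma S.1 give

$$\sum_{t\le\tau(n)}\frac{D_t(\theta)}{B'_t}\le\frac K{12},\qquad\sum_{t\le\tau(n)}\frac{\delta_t}{B'_t}\le\frac K{12}.$$

For $t\le\tau(n)$ and $a\in\mathcal A_t$, apply Cauchy–Schwarz, (5.3) and (5.2) in turn:

$$\langle a,v\rangle^2\le\beta\|a\|^2_{A_{t-1}^{-1}}\le\beta q_t+\frac\beta{\lambda_t}\Delta_t(a,\hat\theta_t)\le\beta q_t+\frac{\Delta_t(a,\theta^\star)+2\delta_t}{B'_t}.$$

Hence $J_{\tau(n)}(\theta^\star,v;B')\le K/2+K/6$. Condition (5.1), at the point $\theta^\star$ of the segment, holds because $K/2+K/6+K/3=K$. Lemma 5.3 now gives (5.4) and completes the induction.

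Finally, taking $a$ optimal for $\hat\theta_t$ in (5.3) shows that $\Delta_t(a_t,\hat\theta_t)\le\lambda_tq_t$. By (5.2) and (5.5),

$$R_n\le L_\mu\sum_{t\le n}(4\lambda_tq_t+8\delta_t)\le L_\mu(8d\ell\lambda_n+48NKB_n)\le\Lambda B_n.\qquad∎$$

### 5.2 Proof of Theorem 4.3

**Proof of part (a).** It suffices to show that (4.2) is feasible. The regret bound then follows from Theorem 4.1, Lemma 2.3(c) and $\mathcal C_T\le3C_0\ell V(x)$.

Fix $n$ and $\theta\pm v\in\Theta$ with $J_{\tau(n)}(\theta,v;B)\le1$, and abbreviate $j_t=j_t(\theta,v;B_t)$. By symmetry, $\pm v\in\Theta$.

*Case 1: $f(\mathcal C_n)<W$.* Let $c>0$ solve $c\sqrt{f(c)}=\mathcal C_n$. Then $c<\sqrt W$, since otherwise (4.1) and monotonicity would give $f(\mathcal C_n)\ge W$. Hence $c^2\le f(\mathcal C_n)$, by (4.1) if $c\ge1$ and trivially otherwise.

Put $z=\max\{1,c/\sqrt{f(c)}\}$. Let $s$ be the last round up to $\tau(n)$ with $\mathcal C_s\le c$, or $0$ if there is none. We first bound all the information offered up to round $s$, at any price:

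$$F=\sum_{t\le s}\max_{a\in\mathcal A_t}\langle a,v\rangle^2.$$

Let $y=\max\{1,\sqrt F\}$ and $w_t=\omega_t(0,v)$. At the parameter $0$ all gaps vanish, so $J_s(0,v/y;\cdot)=F/y^2\le1$. The definition of $\mathcal C_t$ then gives $w_1+\dots+w_t\le y\,\mathcal C_t$ for all $t\le s$. By Lemma S.1, $\sum_{t\le s}w_t/\mathcal C_t\le y\ell$.

An action optimal for $\theta$ has $\langle a,v\rangle^2\le j_t$, and $\langle a,v\rangle$ varies by at most $2w_t$ over $\mathcal A_t$. Also, every action has $\langle a,v\rangle^2\le j_t+2/B_t$. Therefore

$$\max_{a\in\mathcal A_t}\langle a,v\rangle^2\le2j_t+\min\Big\{8w_t^2,\frac2{B_t}\Big\}\le2j_t+\frac{4w_t}{\sqrt{B_t}}.$$

For $t\le s$, regularity gives $\mathcal C_t/\sqrt{B_t}\le z/(4\ell)$. Summing over $t$ yields $F\le2+yz$. This forces $y\le2z$, so $F\le4z^2$.

Now shrink the triple toward the origin by $\alpha=1/(3z)$. For $s<t\le\tau(n)$ we have $\alpha\mathcal C_n\le f(c)\le B_t$. By Lemma 2.3(a) and (c),

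$$J_{\tau(n)}(\alpha\theta,\alpha v;\mathcal C_n)=\alpha^2J_{\tau(n)}(\theta,v;\alpha\mathcal C_n)\le\alpha^2(F+1)\le1.$$

The constant schedule $\mathcal C_n$ is feasible, so $\alpha U_n(\theta,v)\le\mathcal C_n$. That is,

$$U_n(\theta,v)\le3\max\{\mathcal C_n,c^2\}\le3f(\mathcal C_n)\le B_n.$$

*Case 2: $f(\mathcal C_n)\ge W$.* Let $s<n$ be the last round with $f(\mathcal C_s)<W$, or $0$ if there is none. Case 1 gives $U_s\le16\ell^2W$. By Lemma 2.3(b), the rounds $s<t\le\tau(n)$ add at most $\sqrt T+T/(4W)$. The remaining rounds add at most $H$. Thus $U_n\le16\ell^2W+2W\le B_n$.

**Proof of part (b).** Let $k=\lfloor c^2/64\rfloor$. The claim is immediate if $k=0$, so assume $k\ge1$. Then $c^2\le128k$.

The sequences of Theorem 3.3 lie in a plane. Corollary 4.2(c) with $d=2$ therefore gives $V(x)\le Pc$ and $V(x')\le Pc\sqrt\zeta$, where $1\le P\le\mathsf{Polylog}(T)$ does not depend on $\zeta$.

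Put $P'=C_0\ell QP^2$ and choose $\zeta=P'f(c)$. Then $C_0\ell\,\rho_T(\mathbf{Alg},x)\le C_0\ell Qf(Pc)\le\zeta$, so the second alternative of Theorem 3.3 holds:

$$\frac k5\le C_0\ell Q\,f\big(P\sqrt{P'}\,c\sqrt{f(c)}\big)\le(P')^2f\big(c\sqrt{f(c)}\big).\qquad∎$$

### 5.3 Proof of Theorem 4.5

We show by induction on $n$ that $B$ is feasible for $\Theta^+$. Suppose $J_{\tau(n)}(\theta,v;B)\le1$. The induction hypothesis gives $U_t(\theta,v)\le B_t$ for all $t<n$. By Lemma S.1, the left side of (5.1), with $\bar\theta=\theta$ and $B'=B$, is at most $5\ell$.

Apply Lemma 5.3 to the feasible constant schedule $\mathcal C_n^+$, with $K=5\ell\,\mathcal C_n^+$. It gives $U_n\le30\ell(\mathcal C_n^+)^2=B_n$. The regret bound follows from Theorem 4.1, since Theorem 3.1 gives $\mathcal C_T^+\le3C_0\ell V^+(x)$ as in Corollary 4.2(c).

For optimality, let $\Theta=\{ye_1-e_2/2:|y|\le1/4\}$. Use the sequences of Theorem 3.3 with $\zeta=1$ and $k=\lfloor W/64\rfloor$. In probe rounds, action $0$ is optimal throughout $\Theta^+$, so $V^+(x)=1$.

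An algorithm with $\rho_T\le Q(V^+)^p$ thus plays $a^\circ$ at most $q=4Q/\kappa$ times in expectation at $-e_2/2$. The triple used in (4.3) lies in $\Theta$, so $\rho_T(\mathbf{Alg},x')\ge k/(5C_0q)$. But $\Theta^+$ lies in the unit ball, so $V^+(x')=\tilde O(\sqrt k)$. For $p<2$, this forces $Q\ge T^{\Omega(1)}$. ∎

## 6 Conclusion

Up to factors polynomial in $d$ and $\log T$, feasibility describes all context-dependent regret bounds over a symmetric parameter set, and one index rule attains them. Over the unit ball, not knowing the contexts raises the regret to at most the power $\sqrt5-1$, which is sharp. We have not determined the best dependence on $d$, the exponent for fewer than logarithmically many batches, or whether a comparable schedule can be computed efficiently.

# Supplementary Material

## S.1 Auxiliary Results

**Lemma S.1.** *Let $n\le T$, and suppose $z_t\in[0,4]$ and $b_t\ge\max\{1,z_1+\dots+z_t\}$ for $t\le n$. Then $\sum_{t\le n}z_t/b_t\le\ell$.*

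*Proof.* The sum is at most $\int_0^{4T}dz/\max\{1,z\}=\ell$. ∎

**Lemma S.2** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10 and 11). *Let $A_t=I+\sum_{s\le t}a_sa_s^\top$ with $\|a_s\|\le1$. Then*

$$\sum_{t\le T}\|a_t\|^2_{A_{t-1}^{-1}}\le2\log\det A_T\le2d\log(1+T/d).$$

*If $(a_t)$ is predictable and $(\xi_t)$ is adapted and conditionally 1-sub-Gaussian, then with probability at least $1-\delta$, for all $t$,*

$$\Big\|\sum_{s\le t}\xi_sa_s\Big\|^2_{A_t^{-1}}\le\log\det A_t+2\log(1/\delta).$$

**Proof of Lemma 2.3.** (a) The function $h_t$ is convex and 1-Lipschitz, which bounds $\omega_t$. Gaps are nonnegative and some action has gap zero, which gives the claims about $j_t$. Enlarging a schedule therefore strengthens the hypothesis in Definition 2.2 and weakens its conclusion.

(b) Every action has $|\langle a,v\rangle|\le\sqrt{j_t}+\sqrt{\Delta_t(a,\theta)/b}$. Hence

$$h_t(\theta\pm v)-h_t(\theta)=\max_a\{\pm\langle a,v\rangle-\Delta_t(a,\theta)\}\le\sqrt{j_t}+\max_{z\ge0}\{\sqrt{z/b}-z\}=\sqrt{j_t}+\frac1{4b}.$$

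(c) The identities follow from positive homogeneity of $h_t$. If $\theta\pm v\in2\Theta$ and $J_{\tau(n)}(\theta,v;2B)\le1$, then $J_{\tau(n)}(\theta/2,v/2;B)=\frac14J_{\tau(n)}(\theta,v;B/2)\le1$. So $U_n(\theta,v)=2U_n(\theta/2,v/2)\le2B_n$. ∎

## S.2 Proofs for the Lower Bounds

### S.2.1 Proof of Lemma 3.2

The actions $a_1,\dots,a_n$ are functions of the algorithm's random seed and of $r_1,\dots,r_{\tau(n)}$. Let $p$ and $p_\pm$ be the densities of these data under $\theta$ and $\theta\pm v$, and let $Z_\pm=\log(p/p_\pm)$. The chain rule for relative entropy gives

$$\mathbf E_\theta Z_\pm\le\frac{L_\mu^2}2\,\mathbf E_\theta\sum_{t\le\tau(n)}\langle a_t,v\rangle^2\le L_\mu^2.$$

Since $\log y\le y/e$, the negative part of $Z_\pm$ has mean at most $1/e$. Its positive part therefore has mean at most $L_\mu^2+1/e$. By Jensen's inequality,

$$\int\min\{p_+,p_-\}=\mathbf E_\theta\,e^{-\max\{Z_+,Z_-\}}\ge e^{-2L_\mu^2-1}.$$

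Let $G_\pm=\sum_{t\le n}\Delta_t(a_t,\theta\pm v)$. By (2.1), $G_++G_-\ge2U_n(\theta,v)$ for every value of the data. Consequently

$$\frac{2\rho_n}\kappa\ge\mathbf E_{\theta+v}G_++\mathbf E_{\theta-v}G_-\ge2U_n(\theta,v)\,e^{-2L_\mu^2-1}.\qquad∎$$

### S.2.2 Completion of the Proof of Theorem 3.3

**The rounds fit.** Every batch has at least $H/2$ rounds, $H\ge T/M$, and $k\le T/32$. The observation rounds take at most $2k/H+1$ batches.

Place the probe rounds greedily, starting in a new batch. Each batch they use, except the last, is either filled or doubles one plus the number of probe rounds so far. The total number of batches used is at most

$$4k/H+\log_2T+2\le M/8+2\ell\le\lfloor M/2\rfloor.$$

If $H\ge\sqrt T$, then $k\le H/32$, so all disc rounds lie in the last batch. Otherwise $k^2\le T/1024$, and the squared radii sum to $1$. In both cases the radii sum to $k$, and the disc rounds come after batch $\lfloor M/2\rfloor$.

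**The complexity of $x$.** Only the projections of $\theta$ and $v$ onto the plane matter, so assume that both lie in it. Take a constant schedule $b\ge\sqrt k$ and suppose $J_{\tau(n)}(\theta,v;b)\le1$.

Singleton decision sets have $\omega_t=0$. The probe rounds share one value $j\le1$ of $j_t$. If $i$ of them occur up to $\tau(n)$, then $ij\le1$, and at most $\min\{k,2i+1\}$ occur up to $n$. By Lemma 2.3(b), their contribution to $U_n$ is at most

$$(2i+1)\sqrt j+\frac k{4b}\le4\sqrt k.$$

Hence $\mathcal C_T(x)\le\lceil4\sqrt k\rceil\le5\sqrt k$.

**The complexity of $x'$.** It remains to consider a disc round $n$. All observation and probe rounds then count toward $J_{\tau(n)}$, so

$$v_2^2\le\frac1k,\qquad\langle a^\circ,v\rangle^2\le\frac1k+\frac{\|\theta\|}b.$$

Since $v_1=\sqrt\zeta\,(2\langle a^\circ,v\rangle-v_2)$, we get $\|v\|^2\le11\zeta/k+8\zeta\|\theta\|/b$. The disc rounds contribute at most

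$$k\Big(\frac{\|\theta+v\|+\|\theta-v\|}2-\|\theta\|\Big)\le k\Big(\sqrt{\|\theta\|^2+\|v\|^2}-\|\theta\|\Big)\le\frac{4k\zeta}b+\sqrt{11k\zeta}.$$

Thus $U_n\le8\sqrt{k\zeta}+4k\zeta/b$, which is at most $b$ when $b\ge9\sqrt{k\zeta}$. This gives $\mathcal C_T(x')\le10\sqrt{k\zeta}$. ∎

## S.3 Proofs for the Upper Bounds

### S.3.1 Proof of Lemma 5.1

The estimate changes only between batches, and each change at least doubles the stored determinant. So there are at most $\min\{M,1+d\ell/\log2\}\le N$ intervals.

Let $\hat\theta$ be fitted at time $s$, and put $u=\hat\theta-\theta^\star$. First-order optimality over $\Theta$ gives

$$\sum_{t\le s}\big(\mu(\langle a_t,\hat\theta\rangle)-\mu(\langle a_t,\theta^\star\rangle)\big)\langle a_t,u\rangle\le\sum_{t\le s}\xi_t\langle a_t,u\rangle.$$

The left side is at least $\kappa(\|u\|_{A_s}^2-4)$. On the event of Lemma S.2 with $\delta=1/T$, the right side is at most $\sqrt{3d\ell}\,\|u\|_{A_s}$. Hence $\|u\|^2_{A_s}\le(2+\sqrt{3d\ell}/\kappa)^2\le\beta/2$. This bound also holds for the initial estimate, with $s=0$.

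While this estimate is in use, $A_{\tau(t)}\succeq A_s$ and $\det A_{\tau(t)}\le2\det A_s$. The eigenvalues of $A_s^{-1/2}A_{\tau(t)}A_s^{-1/2}$ are then at least $1$ and have product at most $2$. So $A_{\tau(t)}\preceq2A_s$, and $\|u\|^2_{A_{\tau(t)}}\le\beta$. ∎

### S.3.2 Proof of Lemma 5.2

Write $\omega=\omega_t(\bar\theta,v)$ and $g(s)=\Delta_t(a,\bar\theta+sv)$. The function $g$ is convex and nonnegative, so (2.1) gives

$$g(s')\le g(1)+g(-1)=2g(0)+2\omega.$$

By symmetry assume $s\ge0$. Convexity gives $(1+s)g(0)\le g(s)+sg(-1)\le g(s)+2sg(0)+2s\omega$. Thus $(1-s)g(0)\le g(s)+2s\omega$. Substituting into the display yields $(1-s)g(s')\le2g(s)+2(1+s)\omega\le2g(s)+4\omega$. ∎

### S.3.3 Proof of Lemma 5.3

We apply feasibility to short pieces of the segment, and combine the pieces by a maximum principle.

For $|s|<1$, let $\eta=1-|s|$ and $r=r(s)=\min\{\eta,\sqrt{\eta/K}\}$. For $t\le\tau(n)$ and $a\in\mathcal A_t$, the definition of $j_t$ and Lemma 5.2 give

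$$\langle a,rv\rangle^2\le\frac\eta K\Big(j_t(\theta,v;B'_t)+\frac{\Delta_t(a,\theta)}{B'_t}\Big)\le\frac1K\Big(j_t(\theta,v;B'_t)+\frac{4\omega_t(\bar\theta,v)}{B'_t}\Big)+\frac{\Delta_t(a,\bar\theta+sv)}{B_t}.$$

By (5.1), $J_{\tau(n)}(\bar\theta+sv,rv;B)\le1$. The points $\bar\theta+(s\pm r)v$ lie in $\Theta^+$, so feasibility gives $U_n(\bar\theta+sv,rv)\le B_n$.

For a function $g$ on $[-1,1]$, write $\mathcal Dg(s)=g(s+r(s))+g(s-r(s))-2g(s)$. Let $\Phi(s)=B_n^{-1}\sum_{t\le n}h_t(\bar\theta+sv)$. We have shown that $\mathcal D\Phi\le2$ on $(-1,1)$. Define

$$\psi_0(s)=(1+s)\log(1+s)+(1-s)\log(1-s),\qquad\psi=3K\psi_0+3\cdot\mathbf 1\{|s|=1\},$$

with $0\log0=0$. Since $\psi_0''\ge2$, we have $\psi_0(y)\ge y^2$.

The second difference of $y\log y$ at $\eta$ with step $r$ equals $\eta\psi_0(r/\eta)\ge r^2/\eta$. The other summand of $\psi_0$ is convex, so $\mathcal D\psi_0(s)\ge r^2/\eta$. If $r=\sqrt{\eta/K}$, this gives $\mathcal D\psi(s)\ge3$. If $r=\eta$, one of $s\pm r$ is an endpoint, and the indicator gives $\mathcal D\psi(s)\ge3$.

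Let $\chi$ be the affine function that agrees with $\Phi$ at $\pm1$. The function $G=\psi+\chi-\Phi$ is upper semicontinuous, so it attains its maximum on $[-1,1]$. Since $\mathcal DG\ge1$ at every interior point, the maximum is at an endpoint. Therefore

$$\frac{U_n(\bar\theta,v)}{B_n}=\chi(0)-\Phi(0)=G(0)\le G(\pm1)=6K\log2+3\le6K.\qquad∎$$
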